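# Learning-guided sampling: a short proof of the finite-class rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Mausberg's theorem that sampling from a known class of $M$ distributions on $n$ bits, with a factor-$9/4$ guide and error $1/16$, costs $\min\{M,n\sqrt{\log M},n^2\}$ queries up to logarithms. One sampler gives both nontrivial upper bounds. It follows a random consistent candidate and branches when that candidate is refuted. Its analysis replaces the finite-class theorem of Golowich, Moitra, and Rohatgi, on which the earlier proof depends, and removes the logarithmic loss from the upper bound. The lower bound is a reduction from gap majority. Its targets are uniform on their supports, its guide reveals only whether a prefix has positive mass, and one family covers every class size.

## 1 Introduction

Why does the cost of guided sampling grow with the square root of $\log M$? Golowich, Moitra, and Rohatgi [2] found a sampler with this dependence on the class size. Mausberg [1] showed that it is optimal up to logarithms and determined the rate for all $n$ and $M$. The complete argument consists of the sixteen-page analysis in [2, Section 3], a second sampler for large classes, an information bound for a batch oracle, and a separate lower bound for small classes.

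We prove both directions from elementary probability, and in each the square root is a standard deviation. A population of particles guided by random candidates meets $O(\log M)$ refutations. Each adds bounded variance, so $O(\sqrt{\log M})$ particles suffice. Conversely, a table of $r^2$ signs can hide an imbalance of $r$, and a sample that uses the table $r$ times exposes it. No cited result is used in the proofs. Section 5.1 identifies the borrowed ideas.

### 1.1 Model

We use the model of [1]. If $\mu$ is a distribution on $\{0,1\}^n$ and $u$ is a prefix, $\mu(u)$ denotes the mass of the strings extending $u$. A *factor-$R$ guide* for $\mu$ is a fixed function $h$ on $\{0,1\}^{\le n}$ with

$$h(\emptyset)=1,\qquad h(x)=\mu(x)\quad(|x|=n),\qquad \mu(u)/R\le h(u)\le R\mu(u)\quad\text{for all }u. \tag{1}$$

A sampler is given a class $\mathcal F$ and adaptive query access to $h$. It has *error* $\delta$ and *cap* $q$ if, for every target $\mu\in\mathcal F$ and every guide for $\mu$, its output law is within total variation distance $\delta$ of $\mu$ and no execution makes more than $q$ queries. Only queries are charged.

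Let $Q(n,M)$ be the least cap achievable for every class of size at most $M$, with $R=9/4$ and $\delta=1/16$. This is $Q_{\rm pw}(n,M,1/16)$ in [1]. We write $\log$ for the natural logarithm.

### 1.2 Pointwise guidance

**Theorem 1.1** (Pointwise rate). *Put $K=\min\{M,n\sqrt{\log M},n^2\}$ and $L=\log(2n)$. For some absolute constants $c,C>0$ and all $n,M\ge2$,*

$$c\min\Big\{M,\ n\sqrt{\tfrac{\log M}{L}},\ \tfrac{n^2}{L}\Big\}\le Q(n,M)\le CK. \tag{2}$$

*In particular,*

$$\frac cL K\le Q(n,M)\le 2C\min\{M,\ n\sqrt{\log M}\,\log(2+\log M),\ n^2\}\le 4CLK, \tag{3}$$

$$\frac c2\,\frac{n^{3/2}}{\sqrt L}\le Q(n,\lfloor e^n\rfloor)\le Cn^{3/2}. \tag{4}$$

*Also $Q(n,1)=0$.*

This contains all of [1, Theorem 1.1]. The upper bounds in (2) and (4) are stronger: the earlier ones carry the factors $\log(2+\log M)$ and $L$, respectively. Section 2 constructs the sampler, Section 3 proves the lower bound, and Section 4 chooses the parameters.

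## 2 A branching upper bound

A candidate that agrees with the guide along a path is within a constant factor of the target on that path. It is therefore a good proposal there, even if it is wrong elsewhere.

**Theorem 2.1** (Branching on refutation). *Let $R\ge1$, $0<\delta<1$, and $n,M\ge2$. Under factor-$R$ guidance, every class of size at most $M$ has a sampler with error $\delta$ and cap*

$$O_R\big(\delta^{-3}\,n\min\{\sqrt{\log M},\,n\}\big).$$

### 2.1 The sampler

Say that a candidate $\phi\in\mathcal F$ *fits* at $u$ if $\phi(u)/R\le h(u)\le R\phi(u)$. The sampler maintains the set $V$ of candidates that fit at every prefix queried so far. The target always belongs to $V$.

Begin with $P$ particles at the root. While there is a particle at a nonleaf, choose one by a fixed rule, remove it, and perform the following *descent* from its position $u$.

1. Draw a fresh $\phi$ uniformly from $V$, and set $v=u$.
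2. Query $v0$ and $v1$, and update $V$. If $\phi\notin V$ or $|v|=n-1$, go to 3. Otherwise replace $v$ by its child $vb$ with probability $\phi(vb)/\phi(v)$, and repeat 2.
3. For each $b\in\{0,1\}$, place $\lfloor\lambda_b\rfloor$ or $\lceil\lambda_b\rceil$ particles at $vb$, at random, with mean
$$\lambda_b=\frac{\phi(u)}{\phi(v)}\cdot\frac{h(vb)}{h(u)}.$$

When only leaf particles remain, output the position of a uniformly chosen particle, or $0^n$ if there are none.

Each execution of line 2 is a *step*. A step that removes $\phi$ from $V$ is a *refutation*. Let $S$, $J$, and $D$ be the total numbers of steps, refutations, and descents, and let $T$ be the final number of particles.

Particles occupy only the root and queried prefixes with $h>0$. Hence $\phi$ fits and is positive at $u$ and at every $v$ the descent visits, so all ratios are defined. Since $\phi(u)\le Rh(u)$ and $\mu(v)\le R^2\phi(v)$,

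$$\lambda_0+\lambda_1\le R\cdot\frac{R\mu(v)}{\phi(v)}\le R^4 .$$

A descent thus replaces one particle by at most $B=R^4+2$ strictly deeper ones. In particular, the process has bounded length.

### 2.2 Counting refutations

**Lemma 2.2** (Few refutations). $\mathbb EJ\le R^4\log M$.

*Proof.* Condition on the history before a descent from $u$ and on the event that it reaches $v$, but not on $\phi$. This determines the candidate sets $V$ and $V'$ just before and just after the step at $v$.

A candidate $\psi$ drawn in line 1 leads to $v$ with probability $\psi(v)/\psi(u)$ if $\psi\in V$, and with probability zero otherwise. For $\psi\in V$, this ratio is within a factor $R^2$ of $h(v)/h(u)$. By Bayes' rule, each member of $V$ equals $\phi$ with conditional probability at most $R^4/|V|$. The step is therefore a refutation with conditional probability at most

$$R^4\Big(1-\frac{|V'|}{|V|}\Big)\le R^4\log\frac{|V|}{|V'|}.$$

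Along every execution these logarithms telescope to at most $\log M$. Summing over steps and taking expectations proves the claim. $\square$

### 2.3 Accuracy and cost

Let $\mu_w$ be the restriction of $\mu$ to the leaves extending $w$, without normalization. Assign the measure $\mu_w/h(w)$ to each particle at $w$, and let $Z$ be the sum of these measures. Initially $Z=P\mu$. Because the guide is exact at leaves, the final $Z$ is the counting measure of the particles.

**Lemma 2.3** (Conservation and progress). *Observed after each descent, $Z$ is a martingale. Moreover, $\mathbb ES\le R^3Pn$.*

*Proof.* This time condition on the history before a descent from $u$ and also on $\phi$. Let $A$ be the set of prefixes at which the descent stops with positive probability. Whether it stops on reaching a given prefix is now deterministic. Hence $A$ is prefix-free, and the descent stops at $v\in A$ with probability $\phi(v)/\phi(u)$.

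An unrefuted $\phi$ is positive at every queried child where $\mu$ is positive. The descent can therefore follow any string in the support of $\mu_u$ until it stops, and so

$$\sum_{v\in A}\mu_v=\mu_u. \tag{5}$$

For $v\in A$, the child $vb$ receives $h(vb)/h(u)$ new particles in expectation. Their expected contribution to $Z$ is $\mu_{vb}/h(u)$. This also holds when $h(vb)=0$, since then $\mu_{vb}=0$. By (5), the contributions sum to $\mu_u/h(u)$, which is the measure of the removed particle.

For the cost, let $\Phi$ be the sum of $(n-|w|)\mu(w)/h(w)$ over all particles, where $w$ is the particle's position. It starts at $Pn$ and ends at zero. By the same calculation, its expected decrease in the descent is

$$\sum_{v\in A}(|v|+1-|u|)\frac{\mu(v)}{h(u)}\ \ge\ R^{-3}\sum_{v\in A}(|v|+1-|u|)\frac{\phi(v)}{\phi(u)},$$

where we used $\mu(v)\ge\phi(v)/R^2$ and $h(u)\le R\phi(u)$. The last sum is the expected number of steps in the descent. Summing over descents gives $Pn\ge R^{-3}\,\mathbb ES$. $\square$

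*Proof of Theorem 2.1.* A descent without a refutation creates only leaf particles, so $D\le P+BJ$. Also $D\le S$. Each particle has mass at most $R$, so a descent changes the total mass of $Z$ by at most $BR$. This total runs from $P$ to $T$. Martingale increments are orthogonal, and the two lemmas give

$$\mathbb E(T-P)^2\le B^2R^2\,\mathbb ED=O_R\big(\min\{P+\log M,\ Pn\}\big).$$

Let $s=\min\{\sqrt{\log M},n\}\ge1/2$ and $P=\lceil\gamma s/\delta^2\rceil$, with $\gamma\ge1$. For either value of $s$, the minimum above is at most $3P^2\delta^2/\gamma$. Choosing $\gamma$ large in terms of $R$ therefore ensures $\mathbb E|1-T/P|\le\delta/2$.

Let $\pi$ be the output law given the final particles. The final $Z$ equals $T\pi$, even when $T=0$, so Lemma 2.3 gives $\mu=\mathbb E[(T/P)\pi]$. For every set $H$ of leaves,

$$|\mathbb E\pi(H)-\mu(H)|=\big|\mathbb E[(1-T/P)\,\pi(H)]\big|\le\delta/2 .$$

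To impose a cap, halt with output $0^n$ if the number of steps is about to exceed $2R^3Pn/\delta$. By Lemma 2.3 and Markov's inequality, this has probability at most $\delta/2$. The resulting sampler has error $\delta$ and cap $4R^3Pn/\delta=O_R(\delta^{-3}ns)$. $\square$

## 3 A lower bound from majority

We turn a sampler into an algorithm for the majority of $r^2$ signs. The algorithm reads about one sign for every $\ell$ queries of the sampler.

**Theorem 3.1** (Table lower bound). *Let $r,\ell\ge1$ be integers and $k=\lceil2\log_2r\rceil$. If $n\ge1+r(k+\ell)$ and $M\ge(2\ell)^{r^2}$, then*

$$Q(n,M)\ge2^{-18}r^2(\ell-1).$$

### 3.1 The hard class

The class is an unweighted, single-table version of the one in [1, Appendix B.1]. Put $W=r^2$ and $m_\pm=(W\pm r)/2$. Let $Y$ be the set of $y\in\{\pm1\}^W$ with $\sum_jy_j=\pm r$, and write $\operatorname{maj}(y)$ for the sign of the sum. Exactly $m_+$ entries of $y$ equal $\operatorname{maj}(y)$.

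Give the *rows* $j=1,\dots,W$ distinct $k$-bit addresses. For $0\le i\le\ell$, the *block* $[j,i]$ is the address of $j$ followed by $1^i0^{\ell-i}$. Call the blocks $[j,\ell]$ *public*. An instance consists of labels $y\in Y$ and locations $I\in\{0,\dots,\ell-1\}^W$. For each sign $a$, encoded as one bit, define

$$G_a=\{[j,\ell]:1\le j\le W\}\ \cup\ \{[j,I_j]:y_j=a\}.$$

The target $\mu_{y,I}$ is uniform on the $n$-bit strings

$$a\,z_1\cdots z_r\,0\cdots0,\qquad a\in\{\pm1\},\quad z_1,\dots,z_r\in G_a .$$

There are at most $(2\ell)^W$ targets. The two sets $G_a$ have sizes $W+m_\pm=r(3r\pm1)/2$, so all targets have the same support size. The odds that the first symbol is $\operatorname{maj}(y)$ equal $\kappa=\big(\frac{3r+1}{3r-1}\big)^r$. Bernoulli's inequality, applied on each side, gives

$$\frac53\le1+\frac{2r}{3r-1}\le\kappa\le\Big(1-\frac1{3r}\Big)^{-2r}\le\frac94. \tag{6}$$

In particular, the first symbol equals $\operatorname{maj}(y)$ with probability at least $5/8$.

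**Lemma 3.2** (Support guide). *There is a function $g$, independent of the instance, such that*

$$h_{y,I}(u)=g(u)\,\mathbf 1\{\mu_{y,I}(u)>0\}$$

*is a factor-$9/4$ guide for $\mu_{y,I}$, for every $(y,I)$.*

*Proof.* Fix $u$, and consider the instances that give it positive mass. Let $g(u)$ be the geometric mean of the least and greatest of these masses, or zero if there are no such instances. If $u$ is empty or contains all $r$ blocks, the masses coincide. The guide is thus exact at the root and the leaves.

Otherwise write $u=az_1\cdots z_tv$, with $t<r$ and $|v|<k+\ell$. In an instance giving $u$ positive mass, exactly $d\,|G_a|^{r-t-1}$ support strings extend $u$, where $d$ counts the blocks of $G_a$ extending $v$. If $|v|\le k$, each row whose address extends $v$ contributes one or two to $d$. If $|v|>k$, then $d\in\{1,2\}$. So the positive masses differ by a factor of at most $2\kappa\le9/2<(9/4)^2$, and $g(u)$ is within a factor $9/4$ of each. $\square$

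### 3.2 Reading labels

**Lemma 3.3** (Reduction). *Let $\ell\ge2$. Suppose the class has a sampler with error $1/16$ and cap $q$. Then there is a randomized algorithm that, on every $y\in Y$, outputs $\operatorname{maj}(y)$ with probability at least $9/16$ and reads at most $2q/(\ell-1)$ distinct entries of $y$ in expectation.*

*Proof.* Choose $I$ uniformly, run the sampler with guide $h_{y,I}$, and output its first symbol. This succeeds with probability at least $5/8-1/16=9/16$.

To answer a query $u$, we need only decide whether $\mu_{y,I}(u)>0$. The mass is zero unless $u$ extends to a sign $a$, followed by $r$ blocks and zero padding. If it does, each complete or partial block that shows a zero after its address names a pair $(j,i)$ with $i<\ell$. Every other block is public or can be completed to a public block. The mass is therefore positive exactly when $I_j=i$ and $y_j=a$ for every named pair.

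Test the equalities $I_j=i$ from left to right. After a *hit*, read $y_j$. At the first *miss*, answer zero and test no further. If there is no miss, the labels read determine the answer. An execution has at most $q$ misses.

Now fix $y$, the sampler's randomness, a row $j$, and every location except $I_j$. Until the first hit in row $j$, the execution does not depend on $I_j$. Hence there is a fixed list $i_1,\dots,i_p$ of distinct locations, with $p\le\ell$, that are tested in row $j$ in this order, ignoring repeats, until a hit occurs or the list ends.

Over the uniform choice of $I_j$, the entry $y_j$ is read with probability $p/\ell$. The location $i_s$ is tested and missed whenever $I_j\notin\{i_1,\dots,i_s\}$. The expected number of misses in row $j$ is thus at least

$$\sum_{s=1}^p\Big(1-\frac s\ell\Big)=\frac p\ell\Big(\ell-\frac{p+1}2\Big)\ge\frac{\ell-1}2\,\mathbb P(y_j\text{ is read}).$$

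Average over the sampler's randomness and the other locations, then sum over $j$. $\square$

### 3.3 Gap majority

It remains to show that majority on $Y$ requires linearly many reads. This fact is well known (see [5, Lemma 26]), and we include a proof.

**Lemma 3.4** (Gap majority). *Let $y$ be uniform on $Y$. If a randomized algorithm outputs $\operatorname{maj}(y)$ with probability at least $9/16$, then the number $N$ of distinct entries it reads satisfies $\mathbb EN\ge2^{-17}W$.*

*Proof.* Let $t=\lfloor2^{-12}W\rfloor\le m_-$. Truncate or pad the algorithm so that it reads exactly $t$ distinct entries. Its success probability drops by at most $\mathbb P(N\ge t+1)\le2^{12}\,\mathbb EN/W$.

Given the algorithm's randomness and $\operatorname{maj}(y)=\pm1$, the answers are $t$ draws without replacement. Their law is therefore the conditional law $p_\pm$ of $(y_1,\dots,y_t)$, whichever entries are chosen. So the modified algorithm succeeds with probability at most $\frac12+\frac12\mathrm{TV}(p_+,p_-)$.

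On a sequence with $\alpha$ plus signs and $\beta\le\alpha$ minus signs,

$$1\ \ge\ \frac{p_-}{p_+}=\prod_{i=\beta}^{\alpha-1}\frac{m_--i}{m_+-i}\ \ge\ 1-\frac{4(\alpha-\beta)}r,$$

because each factor equals $1-r/(m_+-i)\in[0,1]$ and $m_+-i\ge W/4$. By symmetry, $p_-\ge p_+$ when $\alpha\le\beta$.

Write $\mathbb E_+$ for expectation given $\operatorname{maj}(y)=1$. The entries are exchangeable and $(\sum_jy_j)^2=W$, so $\mathbb E_+[y_iy_j]=0$ for $i\ne j$. By Cauchy–Schwarz,

$$\mathrm{TV}(p_+,p_-)\le\frac4r\,\mathbb E_+|y_1+\dots+y_t|\le\frac{4\sqrt t}r\le\frac1{16}.$$

Thus $9/16\le1/2+1/32+2^{12}\,\mathbb EN/W$, as claimed. $\square$

*Proof of Theorem 3.1.* The case $\ell=1$ is trivial. For $\ell\ge2$, Lemmas 3.3 and 3.4 give $2q/(\ell-1)\ge2^{-17}r^2$ for every achievable cap $q$. $\square$

## 4 Choice of parameters

*Proof of Theorem 1.1.* Querying a leaf on which two remaining candidates differ eliminates at least one of them. Hence $Q(n,M)\le M-1$, and in particular $Q(n,1)=0$. Together with Theorem 2.1, this proves the upper bound in (2).

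For the lower bound, put

$$\rho=\min\Big\{\sqrt{\frac{\log M}L},\ \frac n{6L}\Big\}.$$

We show that $Q(n,M)\ge2^{-21}\min\{M,n\rho\}$, which gives (2) with $c=2^{-24}$.

Suppose $\rho\ge1$. Take $r=\lfloor\rho\rfloor\ge\rho/2$ and $\ell=\lfloor n/(2r)\rfloor$. Since $k+1\le2\log_2(2n)\le3L$,

$$1+r(k+\ell)\le3rL+\frac n2\le n,\qquad(2\ell)^{r^2}\le e^{Lr^2}\le M .$$

Moreover $n/(2r)\ge3L>4$, so $\ell-1\ge n/(4r)$. Theorem 3.1 gives $Q(n,M)\ge2^{-20}nr\ge2^{-21}n\rho$.

Suppose $\rho<1$. Theorem 3.1 applies with $r=1$ and $\ell=\lfloor\min\{M,n\}/2\rfloor$. Also $Q(n,M)\ge1$, since no law is within $1/16$ of two distinct point masses. Therefore

$$Q(n,M)\ge2^{-18}\max\{1,\ell-1\}\ge2^{-18}\,\frac{2\ell+1}5\ge2^{-21}\min\{M,n\}\ge2^{-21}\min\{M,n\rho\}.$$

The first two inequalities of (3) follow from (2), because $L\ge1$ and $\log(2+\log M)\ge1/2$. For the third, either $\log M\ge n^2$ and $K=\min\{M,n^2\}$, or $\log(2+\log M)\le\log(2+n^2)\le2L$. Finally, $M=\lfloor e^n\rfloor$ satisfies $M\ge n^2$ and $n/2\le\log M\le n$. Since $L\le n$, (4) follows from (2). $\square$

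## 5 The logarithmic gap

The two sides of (2) differ by a factor $O(L)$, and by $O(\sqrt L)$ when $\log M\le n^2/L$. The lower bound loses these factors in two places: each location takes $\log_2\ell$ bits to describe, and each address occupies about $2\log_2r$ bits of the string. We do not know whether either loss is necessary.

Theorem 2.1 is intended for fixed error. Its dependence on $1/\delta$ is polynomial, whereas that of [2, Theorem 3.2] is polylogarithmic. Its proof uses both inequalities in (1), so it does not address the one-sided model also studied in [1].

### 5.1 Related work

The characterization is due to Mausberg [1], and so is the main idea of the hard class: $r$ blocks share a table of $r^2$ rows with hidden locations, which amplifies a small imbalance into a biased first bit. Stopping a query at its first miss also comes from [1]. The comb inside each row appears in [2, Theorem 4.12]. Here the support guide replaces the weighted construction and its explicit oracle. Lemmas 3.3 and 3.4 treat locations and labels separately, which removes the conditional-law lemma, the search potential, and the stopped divergence argument of [1, Lemmas B.6–B.8]. The separate bound for small classes becomes the case $r=1$. Letting a reduction choose the hiding places, and reading an input bit only when one is found, follows the composition method of Ben-David and Kothari [4, Theorems 18 and 21].

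The closest algorithm is that of Golowich, Moitra, and Rohatgi [2]. It already maintains a set of consistent candidates and a population of partial samples that are extended, duplicated, and pruned. It proposes from the average of the candidates, handles large and small density ratios separately, and ends with rejection sampling. Our simplification is to propose from a single random candidate. All ratios are then bounded until a refutation, and Lemma 2.2 counts the refutations. Guessing a random consistent hypothesis is a classical device in online learning; see Maass [3]. Unbiased splitting and killing of particles is also classical, and Grassberger [6] surveys its history. The passage from the variance of $T$ to a capped sampler follows [1, Theorem C.1], and the bound $M-1$ is from [1, Proposition B.10]. Near-quadratic sampling without a known class goes back to Jerrum and Sinclair and to Hayes and Sinclair, as recounted in [2, Section 1.2].

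## AI disclosure

This paper was written by Claude, an AI system. Its proofs have not been machine-checked.
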